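# The Iteration Complexity of Measure Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case iteration complexity of measure propagation, the algorithm of Subramanya and Bilmes (2011) for graph-based semi-supervised learning with a Kullback-Leibler objective. They proved convergence to the optimal value and conjectured a geometric rate. We prove the conjecture for every graph and every setting of the hyper-parameters. We then give a bound that depends only on the number of classes $K$ and the spectral gap $\lambda$ of the squared-loss iteration on the same graph: from the uniform initialization, normalized error $\varepsilon$ is reached after

$$O\left(\frac{K}{\lambda\log K}\,\log^2\frac{K}{\lambda\varepsilon}\right)$$

iterations. The bound needs no entropy regularizer and no lower bound on the optimal class probabilities. Lastly, we construct graphs on which it is attained up to an absolute constant, simultaneously in $K$, $\lambda$ and $\varepsilon$, whenever $\lambda\le1/4$ and $\varepsilon$ is at most a fixed power of $\lambda/K$.

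**Keywords:** graph-based semi-supervised learning, alternating minimization, Kullback-Leibler divergence, rate of convergence, spectral gap

## 1. Introduction

Graph-based semi-supervised learning (SSL) infers the classes of many unlabeled samples from a few labeled ones and a similarity graph. On large data sets this is usually done by repeated local averaging. Each iteration visits every edge, so the number of iterations determines the cost of inference.

For methods based on squared loss, such as label propagation (Zhu and Ghahramani, 2002), the update is affine and this number is governed by one eigenvalue. *Measure propagation* (MP), due to Subramanya and Bilmes (2011), instead uses the Kullback-Leibler divergence (KLD) between class distributions. It alternates normalized geometric means with arithmetic means. The update is nonlinear, and its linearization depends on the unknown solution, whose entries may be extremely small.

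The main theorem of Subramanya and Bilmes (2011, Theorem 5) says that MP converges to the optimal value, and their Conjecture 13 says that the rate is geometric. General results give two partial answers. The five-point property yields an $O(1/n)$ rate (Léger and Aubin-Frankowski, 2023). If the entropy regularizer has weight $\nu>0$, relative strong convexity (Lu et al., 2018) yields a geometric rate, with an iteration count proportional to $1/\nu$. The values of $\nu$ tried by Subramanya and Bilmes go down to $10^{-8}$, and at $\nu=0$ the second bound is empty. Neither bound uses the fact that the graph connects the unlabeled samples to labeled ones.

Our contributions are the following.

1. We prove that MP converges geometrically on every instance. For $\nu=0$, when the labels reach the whole graph, we give an explicit contraction factor that holds from the first iteration and from any positive initialization (Theorem 5).

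2. We bound the number of iterations in terms of the number of classes and the squared-loss spectral gap alone. The bound is polylogarithmic in the accuracy and uniform over $\nu\ge0$ (Theorem 6).

3. We prove a matching lower bound (Theorem 7). It shows that the squared logarithm and the factor $K/\log K$ are both necessary.

## 2. The Graph and the Objective

Let $V=\{1,\dots,m\}$ be the vertices of a graph with non-negative weight matrix $\mathbf W$. Loops are allowed. Let $\mathrm Y$ be a set of $K\ge2$ classes and $\triangle$ the probability simplex on $\mathrm Y$. Each vertex $j\le l$ has a label $r_j\in\triangle$. We put $\ell_j=1$ for $j\le l$ and $\ell_j=0$ otherwise.

Given hyper-parameters $\mu>0$ and $\nu,\alpha\ge0$, define

$$A=(a_{ij})=\mu(\mathbf W+\alpha\mathbf I),\qquad d_i=\sum_ja_{ij},\qquad \gamma_i=\nu+d_i,\qquad c_j=\ell_j+\sum_ia_{ij}.$$

We assume that $A$ has no zero row or column, which is automatic if $\alpha>0$. The objective of MP, for $\mathrm p,\mathrm q\in\triangle^m$, is

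$$\mathcal C_{MP}(\mathrm p,\mathrm q)=\sum_{j=1}^lD_{KL}(r_j\|q_j)+\sum_{i,j}a_{ij}D_{KL}(p_i\|q_j)-\nu\sum_iH(p_i),$$

where $H$ is the Shannon entropy and logarithms are natural. The objective is lower semicontinuous on a compact set, so it has a minimizer $(\mathrm p^*,\mathrm q^*)$. We write $\mathcal C^*$ for the minimum, and we measure errors relative to the total weight of the terms,

$$S=l+\sum_{i,j}a_{ij}+\nu m .$$

Consider the bipartite graph that joins a left copy of $i$ to a right copy of $j$ when $a_{ij}>0$. We call its connected components *blocks*. A block is *labeled* if it contains a right vertex $j\le l$. For $\alpha>0$ the blocks correspond to the components of the original graph. Both the objective and the algorithm below decouple over blocks.

## 3. Alternating Minimization (AM)

MP starts from a strictly positive $\mathrm q^{(0)}$ and sets $\mathrm p^{(n)}=P(\mathrm q^{(n-1)})$ and $\mathrm q^{(n)}=Q(\mathrm p^{(n)})$, where

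$$P_i(\mathrm q)(y)=\frac1{Z_i}\prod_jq_j(y)^{a_{ij}/\gamma_i},\qquad Q_j(\mathrm p)=\frac{\ell_jr_j+\sum_ia_{ij}p_i}{c_j}. \tag{1}$$

All iterates are strictly positive. The normalizer satisfies $Z_i\le K$. If $\nu=0$, the arithmetic-geometric mean inequality gives $Z_i\le1$.

We follow three measures of error:

$$E_n=\mathcal C_{MP}(\mathrm p^{(n)},\mathrm q^{(n)})-\mathcal C^*,\qquad \Psi_n=\sum_i\gamma_iD_{KL}(p_i^*\|p_i^{(n)}),\qquad \Phi_n=\sum_jc_jD_{KL}(q_j^*\|q_j^{(n)}).$$

If each $q_j^{(0)}$ is uniform, then $\Phi_0\le S\log K$. The next two lemmas are standard and follow the approach of Csiszár and Tusnády (1984).

**Lemma 1** *Whenever $\mathcal C_{MP}(\mathrm p,\mathrm q)$ is finite,*

$$\mathcal C_{MP}(\mathrm p,\mathrm q)=\mathcal C_{MP}(P(\mathrm q),\mathrm q)+\sum_i\gamma_iD_{KL}(p_i\|P_i(\mathrm q))=\mathcal C_{MP}(\mathrm p,Q(\mathrm p))+\sum_jc_jD_{KL}(Q_j(\mathrm p)\|q_j).$$

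*In particular, $\mathrm p^*=P(\mathrm q^*)$ and $\mathrm q^*=Q(\mathrm p^*)$.*

**Proof** As a function of $p_i$, the objective is $\gamma_iD_{KL}(p_i\|P_i(\mathrm q))$ plus a constant. As a function of $q_j$, it is $-c_j\sum_yQ_j(\mathrm p)(y)\log q_j(y)$ plus a constant. ■

**Lemma 2** *For $n\ge1$ we have $E_n+\Psi_n\le\Phi_{n-1}$ and $\Phi_n\le(\max_id_i/\gamma_i)\Psi_n\le\Psi_n$.*

**Proof** Lemma 1 at $(\mathrm p^*,\mathrm q^{(n-1)})$ gives $\mathcal C_{MP}(\mathrm p^{(n)},\mathrm q^{(n-1)})+\Psi_n=\mathcal C^*+\Phi_{n-1}$, and updating $\mathrm q$ does not increase the objective. Joint convexity of KLD gives $\Phi_n\le\sum_id_iD_{KL}(p_i^*\|p_i^{(n)})$. ■

It therefore suffices to bound $\Phi_n$. Lemma 2 also contains the two known rates. Summing over $n$ gives $E_n\le\Phi_0/n$, and for $\nu>0$ the quantity $\Phi_n$ contracts by the factor $d_{\max}/(d_{\max}+\nu)$.

## 4. Squared-Loss Formulation

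With squared Euclidean distance in place of KLD, the update of $q_j$ is unchanged and the update of $p_i$ becomes $(\nu u+\sum_ja_{ij}q_j)/\gamma_i$, where $u$ is uniform. This is the method SQ-Loss-AM of Subramanya and Bilmes (2011). Its iteration matrix is $C^{-1}A^{T}\Gamma^{-1}A$, where $\Gamma=\operatorname{diag}(\gamma_i)$ and $C=\operatorname{diag}(c_j)$.

**Definition 3** *The gap of an instance is $\lambda=1-\|\Gamma^{-1/2}AC^{-1/2}\|_2^2$.*

Thus $1-\lambda$ is the spectral radius of the iteration matrix, and SQ-Loss-AM reduces its error by a factor $\varepsilon$ in $O(\lambda^{-1}\log(1/\varepsilon))$ iterations. The gap depends on which vertices are labeled, but not on their labels.

**Lemma 4** *For all $f,h\in\mathbb R^m$,*

$$\lambda\sum_i\gamma_if_i^2\le\sum_{i,j}a_{ij}(f_i-h_j)^2+\sum_j\ell_jh_j^2+\nu\sum_if_i^2 .$$

*Moreover, $\lambda>0$ if and only if $\nu>0$ or every block is labeled.*

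**Proof** The right side equals $f^T\Gamma f+h^TCh-2f^TAh$. Its minimum over $h$ is $f^T(\Gamma-AC^{-1}A^T)f\ge\lambda f^T\Gamma f$, and the form is positive definite exactly when $\lambda>0$. As a sum of squares, it has a non-trivial zero exactly when $\nu=0$ and some block is unlabeled. ■

## 5. Rate of Convergence of MP

We now show that the same gap controls MP. Throughout the paper we write

$$g=\frac{\lambda}{K}\max\Big\{1,\frac{\log K}{55}\Big\}\le1 .$$

Our first result settles the conjecture. Its explicit form uses the weight ratios

$$\kappa_1=\max_{a_{ij}>0}\frac{d_i}{a_{ij}},\qquad\kappa_2=\max_{a_{ij}>0}\frac{c_j}{a_{ij}} .$$

**Theorem 5 (Geometric Convergence, see Appendix D)** *Let $\mathrm q^{(0)}$ be strictly positive.*

*(a) If $\nu=0$ and every block is labeled, then for all $n\ge1$,*

$$\Phi_n\le\Big(1+\frac{g}{8+4\kappa_1\log\kappa_2}\Big)^{-1}\Phi_{n-1}.$$

*(b) On every instance, with any $\nu\ge0$, the iterates converge to a minimizer. Both their distance from it and $E_n$ are $O(\rho^n)$ for some $\rho<1$.*

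So at $\nu=0$, with bounded weight ratios and a bounded number of classes, MP contracts by a factor $1-\Omega(\lambda)$ per iteration, as the squared-loss method does. Similarity weights can span many orders of magnitude, however. Our main theorem removes the dependence on them.

**Theorem 6 (Uniform Bound, see Appendix E)** *There is an absolute constant $C_0$ with the following property. Let $\lambda>0$ and $0<\varepsilon<1$, and let each $q_j^{(0)}$ be uniform. Then $\max\{E_n,\Psi_n,\Phi_n\}\le\varepsilon S$ whenever*

$$n\ge C_0\,\frac{K}{\lambda\log K}\,\log^2\frac{K}{\lambda\varepsilon}.$$

The next theorem shows that this bound is attained.

**Theorem 7 (Lower Bound, see Appendix F)** *Let $K\ge2$, $0<\lambda\le1/4$ and $0<\varepsilon\le(\lambda/K)^{32}$. There is an instance on a connected undirected graph, with one labeled vertex per class, $\alpha=1$, $\nu=0$ and gap at least $\lambda$, on which MP from the uniform initialization has $E_n>\varepsilon S$ for all*

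$$1\le n\le\frac{K\log^2(1/\varepsilon)}{1536\,\lambda\log K}.$$

**Corollary 8** *For $K$, $\lambda$ and $\varepsilon$ as in Theorem 7, consider all instances with $K$ classes and gap at least $\lambda$. The worst-case number of iterations that MP needs to reach $E_n\le\varepsilon S$ from the uniform initialization is*

$$\Theta\Big(\frac{K}{\lambda\log K}\log^2\frac1\varepsilon\Big),$$

*with absolute implied constants.*

**Proof** The bound in Theorem 6 decreases as the gap increases, and in this range $\log(K/(\lambda\varepsilon))\le\frac{33}{32}\log(1/\varepsilon)$. ■

Table 1 compares these results with the earlier guarantees.

| Argument | Requires | Order of the number of iterations |
|---|---|---|
| Subramanya and Bilmes (2011) | nothing | no bound |
| Five-point property | nothing | $(\log K)/\varepsilon$ |
| Relative strong convexity | $\nu>0$ | $(1+d_{\max}/\nu)\log((\log K)/\varepsilon)$ |
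| Theorem 6 | $\lambda>0$ | $\frac{K}{\lambda\log K}\log^2\frac{K}{\lambda\varepsilon}$ |

Table 1: Iterations of MP that suffice for $E_n\le\varepsilon S$ from the uniform initialization.

The main obstacle in the proofs is that errors in class $y$ spread along edges of weight $a_{ij}p_i^*(y)$ and are absorbed only at labels of that class. Comparing these weights directly with $a_{ij}$ loses a factor $\min_ip_i^*(y)$. We use instead the fact that all classes at a vertex share one normalizer. This makes a single entropy functional common to all classes (Appendix A), and averaging over the classes bounds it below in terms of $\lambda$ (Appendix B). Scalar inequalities then compare this functional with the progress of one iteration, at the cost of one logarithm (Appendix C).

## 6. Connections to Other Approaches

In this section we relate our results to earlier convergence theory and identify the ideas that we borrow.

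### 6.1 General Rates for AM and Mirror Descent

Léger and Aubin-Frankowski (2023) derive sublinear rates from the five-point property and linear rates from a strong version of it. Lu et al. (2018) obtain linear rates under relative strong convexity, and Kunstner et al. (2021) apply this viewpoint to EM. Chirinos-Rodríguez et al. (2026) weaken the hypothesis to a restricted form, assuming an interior minimizer and a positive symmetry coefficient. In these linear rates the curvature constant is an input. Our results derive the required inequality from the graph, and they allow minimizers on the boundary.

Douc and Le Corff (2023) study asymptotic rates of such iterations, and Wang (2026) studies them for the Blahut-Arimoto algorithm. Those rates are expressed through second-order quantities at the limit. The graphs of Theorem 7 show that the asymptotic rate of MP can be arbitrarily slow for fixed $K$ and $\lambda$, so a local rate cannot give Theorem 6.

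### 6.2 Information Regularization

Corduneanu and Jaakkola (2004) and Tsuda (2005) also propagate distributions by alternating local KLD minimizations. The closed-form updates of Tsuda are the closest to Equation 1. We do not know of a spectral iteration bound for either method.

### 6.3 Sources of the Techniques

Using a positive solution to bound a principal eigenvalue is the classical ground-state method, and its entropy form goes back to Donsker and Varadhan (1975). The stability of harmonic maps into a hemisphere (Jäger and Kaul, 1979) suggested that a bound depending only on $K$ and $\lambda$ should exist. The logarithmic comparisons of KLD with Hellinger distance and of entropy with variance are well known (Birgé and Massart, 1998; Diaconis and Saloff-Coste, 1996). Our truncation follows the idea of weak Poincaré inequalities (Röckner and Wang, 2001). The kernel estimate in Lemma 11 is in Hardy et al. (1952). We prove each of these inequalities in the form in which we use it.

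## 7. Discussion

We comment on the scope of the results.

### 7.1 Directed Graphs

No proof uses symmetry of $\mathbf W$. Theorems 5 and 6 therefore hold for directed graphs as stated.

### 7.2 The Role of $\alpha$

Our results concern $\mathcal C_{MP}$ at the given value of $\alpha$. We do not use Theorem 8 of Subramanya and Bilmes (2011), which asserts that $\mathrm p^*=\mathrm q^*$ for some finite $\alpha$. That assertion can fail. If $\nu>0$ and an isolated vertex has a point-mass label $r$, then $p^*$ has full support there, so $q^*=(r+\mu\alpha p^*)/(1+\mu\alpha)\ne p^*$ for every $\alpha>0$.

### 7.3 Extent of the Lower Bound

The iterates and the optimal value are continuous in $\nu$, and the gap does not decrease with $\nu$. Theorem 7 therefore also holds with a sufficiently small $\nu>0$. Appendix F shows in addition that the factor $\kappa_1$ in Theorem 5(a) is necessary.

The lower bound concerns MP and does not exclude faster algorithms for the same objective. Its graphs have loops and uneven weights, so it does not conflict with the fast convergence that Subramanya and Bilmes observed on benchmark data. We have not optimized the exponent 32, and we do not determine the exact complexity for larger $\varepsilon$.

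## 8. Conclusions

MP converges geometrically on every instance. Over all instances with $K$ classes and gap at least $\lambda$, its complexity at high accuracy is $\Theta(K\log^2(1/\varepsilon)/(\lambda\log K))$. This exceeds the squared-loss bound by a factor of order $(K/\log K)\log(1/\varepsilon)$.

## Appendix A. Progress of One Iteration

For $a,b\ge0$ and $x,\xi>0$, define

$$\mathrm{kl}(a,b)=a\log\frac ab-a+b,\qquad\psi(x)=x-1-\log x,\qquad J(x,\xi)=\mathrm{kl}(x,\xi)+\psi(x/\xi),$$

with the usual conventions at zero. These functions are non-negative, and $J$ does not increase when one argument moves toward the other. Since $\mathrm{kl}(1,x)=\psi(x)$, both $J(x,1)$ and $J(1,x)$ are at least $\psi(x)$.

**Lemma 9** *On each block, all the $p_i^*$ and $q_j^*$ have the same support $\mathrm Y_+$. It contains the support of every label in the block, and $\mathrm Y_+=\mathrm Y$ if $\nu>0$.*

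**Proof** Finiteness of the objective gives $\operatorname{supp}r_j\subseteq\operatorname{supp}q_j^*$ for $j\le l$, and $\operatorname{supp}p_i^*\subseteq\operatorname{supp}q_j^*$ when $a_{ij}>0$.

Move along the segment from $(\mathrm p^*,\mathrm q^*)$ to the uniform measures. Each scalar term of the objective is finite and convex on this segment, so its initial derivative lies in $[-\infty,\infty)$. If $a_{ij}>0$ and $p_i^*(y)=0<q_j^*(y)$, the term $a_{ij}p_i(y)\log(p_i(y)/q_j(y))$ has initial derivative $-\infty$. The same is true of $\nu p_i(y)\log p_i(y)$ if $\nu>0$ and $p_i^*(y)=0$. Either case contradicts minimality. ■

Unless stated otherwise, we now work within one block. The index $i$ runs over its left vertices and $j$ over its right vertices. For $y\in\mathrm Y_+$ put

$$b^y_{ij}=\frac{a_{ij}p_i^*(y)}{c_jq_j^*(y)},\qquad b^y_{0j}=\frac{\ell_jr_j(y)}{c_jq_j^*(y)}.$$

The extra index $0$ represents the label, and a sum includes it only when written over $i\ge0$. Since $\mathrm q^*=Q(\mathrm p^*)$, the vector $b^y_j=(b^y_{ij})_{i\ge0}$ is a probability distribution. For an array $h$, write

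$$\langle h_{ij}\rangle_y=\sum_jc_jq_j^*(y)\sum_{i\ge0}b^y_{ij}h_{ij}.$$

Since $\mathrm p^*=P(\mathrm q^*)$, the number

$$\theta_i=\gamma_i\log p_i^*(y)-\sum_ja_{ij}\log q_j^*(y)=-\gamma_i\log Z_i^* \tag{2}$$

is the same for all $y\in\mathrm Y_+$. For a non-negative vector $v$, define

$$\hat v_j=\frac1{c_j}\sum_ia_{ij}v_i,\qquad\mathcal D(v)=\sum_id_iv_i\log v_i-\sum_jc_j\hat v_j\log\hat v_j-\sum_i\theta_iv_i .$$

Equivalently, $\mathcal D(v)=\sum_{i,j}a_{ij}v_i\log(v_i/\hat v_j)-\sum_i\theta_iv_i$. Thus $\mathcal D$ is continuous and positively homogeneous of degree one.

Fix $n\ge1$. For $y\in\mathrm Y_+$, suppressing $y$ from the notation, put

$$x_i=\frac{p_i^{(n)}(y)}{p_i^*(y)},\qquad x_0=1,\qquad\xi_j=\frac{q_j^{(n)}(y)}{q_j^*(y)}=\sum_{i\ge0}b^y_{ij}x_i .$$

Because $p_i^*$ and $p_i^{(n)}$ both have total mass one,

$$\Psi_n=\sum_{y\in\mathrm Y_+}\sum_i\gamma_ip_i^*(y)\psi(x_i)+\sum_{y\notin\mathrm Y_+}\sum_i\gamma_ip_i^{(n)}(y). \tag{3}$$

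**Lemma 10** *Let $\mathrm p^{(n)}(y)$ denote the vector $(p_i^{(n)}(y))_i$. Then*

$$E_n=\sum_{y\in\mathrm Y_+}\Big[\langle\mathrm{kl}(x_i,\xi_j)\rangle_y+\nu\sum_ip_i^*(y)\,\mathrm{kl}(x_i,1)\Big]+\sum_{y\notin\mathrm Y_+}\mathcal D(\mathrm p^{(n)}(y)), \tag{4}$$

$$\Phi_{n-1}-\Phi_n\ge\sum_{y\in\mathrm Y_+}\Big[\langle J(x_i,\xi_j)\rangle_y+\nu\sum_ip_i^*(y)J(x_i,1)\Big]+\sum_{y\notin\mathrm Y_+}\mathcal D(\mathrm p^{(n)}(y)). \tag{5}$$

**Proof** Let $\mathrm q=Q(\mathrm p)$. The sum $\sum_{i,y}\theta_ip_i(y)$ does not depend on $\mathrm p$, so up to a constant the objective equals

$$\sum_y\Big[\sum_i\gamma_ip_i(y)\log p_i(y)-\sum_jc_jq_j(y)\log q_j(y)-\sum_i\theta_ip_i(y)\Big].$$

If $y\notin\mathrm Y_+$, then $\nu=0$ and no label charges $y$. The bracket is then $\mathcal D(\mathrm p(y))$, which vanishes at $\mathrm p^*$.

If $y\in\mathrm Y_+$, Equation 2 shows that the bracket at $\mathrm p^{(n)}$ equals

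$$\sum_i\gamma_ip_i^*(y)x_i\log x_i-\sum_jc_jq_j^*(y)\xi_j\log\xi_j-\sum_j\ell_jr_j(y)\log q_j^*(y).$$

The last term is the value of the bracket at $\mathrm p^*$. The first two terms sum to $\langle\mathrm{kl}(x_i,\xi_j)\rangle_y+\nu\sum_ip_i^*(y)x_i\log x_i$. When $\nu>0$ we have $\sum_yp_i^*(y)(x_i-1)=0$, and Equation 4 follows.

Similarly, $\langle x_i/\xi_j-1\rangle_y=0$ gives

$$\Psi_n-\Phi_n=\sum_{y\in\mathrm Y_+}\Big[\langle\psi(x_i/\xi_j)\rangle_y+\nu\sum_ip_i^*(y)\psi(x_i)\Big].$$

Adding this to Equation 4 and using Lemma 2 proves Equation 5. ■

## Appendix B. Comparison with the Squared Loss

In this appendix we bound $\mathcal D$ below by the gap. A plain average over the classes loses a factor $K$. To obtain $K/\log K$, we weight each class by a smoothed function of its rank. For a positive vector $q$ with at most $K$ entries, let

$$R_y(q)=\sum_z\min\Big\{1,\frac{q(z)}{q(y)}\Big\},\qquad s_y(q)=\log\frac K{R_y(q)} .$$

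These quantities do not change when $q$ is multiplied by a positive scalar.

**Lemma 11** *(a) We have $s_y(q)\ge0$ and $\sum_ys_y(q)\le K$. If $q$ is a probability vector, then $q(y)\log K\le1+s_y(q)$.*

*(b) If $q'(y)=q(y)e^{t_y}$, there are numbers $e_y\ge0$ such that*

$$|s_y(q')-s_y(q)|\le|t_y|+e_y,\qquad\sum_ye_y^2\le144\sum_y\min\{t_y^2,1\}.$$

**Proof** Number the entries so that $q(1)\ge q(2)\ge\cdots$. Then $y\le R_y(q)\le K$, so $s_y\ge0$ and $\sum_ys_y\le\log(K^K/K!)\le K$. For a probability vector, $R_y\le1/q(y)$. Hence $q(y)\log K\le q(y)s_y+q(y)\log(1/q(y))\le s_y+1$. This proves (a).

For (b), put $B_{yz}=\min\{1,q(z)/q(y)\}/R_y(q)$. The terms of $R_y$ are non-increasing in $z$, so $B_{yz}\le1/\max\{y,z\}$. Since $\sum_{z\ge1}z^{-1/2}/\max\{y,z\}\le4y^{-1/2}$, the Schur test gives $\|B\|_2\le4$.

Let $N$ be the number of indices with $|t_z|>1$. Let $t^\circ_z=|t_z|$ if $|t_z|\le1$, and $t_z^\circ=0$ otherwise. Using $e^t\le1+2|t|$ for $|t|\le1$, we get

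$$R_y(q')\le e^{|t_y|}\sum_z\min\Big\{1,\frac{e^{t_z}q(z)}{q(y)}\Big\}\le e^{|t_y|}R_y(q)\Big(1+\frac Ny+2(Bt^\circ)_y\Big).$$

Thus $s_y(q)-s_y(q')\le|t_y|+e'_y$, where $e_y'=\log(1+N/y)+2(Bt^\circ)_y$. Also,

$$\sum_{y\ge1}\log^2(1+N/y)\le N\int_0^\infty\log^2(1+1/x)\,dx=\frac{\pi^2N}3\le4N .$$

Therefore $\|e'\|_2^2\le(2\sqrt N+8\|t^\circ\|_2)^2\le68\sum_y\min\{t_y^2,1\}$. Exchanging $q$ and $q'$ gives a vector $e''$ for the opposite difference, with the same bound. Take $e_y=\max\{e'_y,e''_y\}$. ■

We also need two facts about $\chi(t)=e^t-1-t=\psi(e^t)$:

$$\chi(t)\ge(e^{t/2}-1)^2,\qquad\chi(t)\ge\frac{t^2}{2+|t|}. \tag{6}$$

The first is equivalent to $e^{t/2}\ge1+t/2$. The second is clear for $t\ge0$. For $t=-w<0$ it reads $(2+w)e^{-w}\ge2-w$, which follows by differentiation.

**Lemma 12** *For every non-negative vector $v$, we have $\mathcal D(v)\ge g\sum_i\gamma_iv_i$.*

**Proof** Let $v$ minimize $\mathcal D$ subject to $v\ge0$ and $\sum_i\gamma_iv_i=1$, and put $g_0=\mathcal D(v)$. By homogeneity it suffices to show $g_0\ge g$. In this proof $y$ runs over $\mathrm Y_+$.

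Put $\pi_{ij}=a_{ij}v_i$ and $M_j=\sum_i\pi_{ij}=c_j\hat v_j$, and discard the vertices $j$ with $M_j=0$. Define distributions $\beta_j$ by $\beta_{ij}=\pi_{ij}/M_j$ and $\beta_{0j}=0$. When $\pi_{ij}>0$, let

$$t_{ij}(y)=\log\frac{b^y_{ij}}{\beta_{ij}}=\log\frac{p_i^*(y)\,\hat v_j}{q_j^*(y)\,v_i}.$$

By homogeneity, $v$ minimizes $\mathcal D(v)-g_0\sum_i\gamma_iv_i$ over the whole non-negative orthant. Where $v_i>0$, differentiation gives $\sum_ja_{ij}\log(v_i/\hat v_j)-\theta_i=g_0\gamma_i$. With Equation 2 this gives, for all $i$ and $y$,

$$-\sum_j\pi_{ij}t_{ij}(y)+\nu v_i\log\frac1{p_i^*(y)}=g_0\gamma_iv_i . \tag{7}$$

Let $\sigma_j(y)=M_j\sum_{i\ge0:\,\beta_{ij}=0}b^y_{ij}\ge0$. Since $b_j^y$ has mass one,

$$\sum_i\pi_{ij}\big(e^{t_{ij}(y)}-1\big)+\sigma_j(y)=0 . \tag{8}$$

Summing Equations 7 and 8 over the vertices, we obtain for each $y$

$$\sum_{i,j}\pi_{ij}\chi(t_{ij}(y))+\sum_j\sigma_j(y)+\nu\sum_iv_i\log\frac1{p_i^*(y)}=g_0 . \tag{9}$$

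In particular $g_0\ge0$.

Next we bring in the gap. Define the weighted squared Hellinger distances

$$\mathcal H_j(y)=M_j\sum_{i\ge0}\Big(\sqrt{\beta_{ij}}-\sqrt{b^y_{ij}}\Big)^2=\sum_i\pi_{ij}\big(e^{t_{ij}(y)/2}-1\big)^2+\sigma_j(y).$$

The mixture $\bar b_j=\sum_yq_j^*(y)b_j^y$ has entries $\bar b_{ij}=a_{ij}/c_j$ and $\bar b_{0j}=\ell_j/c_j$. Convexity of the squared Hellinger distance gives

$$\sum_ia_{ij}\big(\sqrt{v_i}-\sqrt{\hat v_j}\big)^2+\ell_j\hat v_j=M_j\sum_{i\ge0}\Big(\sqrt{\beta_{ij}}-\sqrt{\bar b_{ij}}\Big)^2\le\sum_yq_j^*(y)\mathcal H_j(y).$$

The left side vanishes at the discarded vertices. Apply Lemma 4 to $f=\sqrt v$ and $h=\sqrt{\hat v}$, extended by zero outside the block. This yields

$$\lambda\le\sum_{j,y}q_j^*(y)\mathcal H_j(y)+\nu\sum_iv_i . \tag{10}$$

If $\nu>0$, then $\mathrm Y_+=\mathrm Y$ and $\sum_y\log(1/p_i^*(y))\ge K\log K$. Summing Equation 9 over $y$ and using Equation 6 therefore gives, for every $\nu\ge0$,

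$$\sum_{j,y}\mathcal H_j(y)+\nu K\log K\sum_iv_i\le Kg_0 . \tag{11}$$

As $K\log K\ge1$, Equations 10 and 11 show that $\lambda\le Kg_0$.

It remains to gain the factor $\log K$. Multiply Equation 7 by $s_y(p_i^*)$ and Equation 8 by $s_y(q_j^*)$, with both measures restricted to $\mathrm Y_+$, and sum. Dropping the non-negative terms that contain $\nu$ and using Lemma 11(a), we get

$$\sum_{i,j}\pi_{ij}\sum_y\Big[s_y(q_j^*)\big(e^{t_{ij}(y)}-1\big)-s_y(p_i^*)t_{ij}(y)\Big]+\sum_{j,y}s_y(q_j^*)\sigma_j(y)\le Kg_0 . \tag{12}$$

Fix an edge with $\pi_{ij}>0$. Write $t_y=t_{ij}(y)$, $s_y=s_y(q_j^*)$, $s'_y=s_y(p_i^*)$ and $\tau_y=\max\{t_y,-2\}$. We have $t_y\le\tau_y\le2(e^{t_y/2}-1)$ and $e^t-1=(e^{t/2}-1)^2+2(e^{t/2}-1)$. Since $s_y,s_y'\ge0$, it follows that

$$s_y(e^{t_y}-1)-s'_yt_y\ge s_y(e^{t_y/2}-1)^2-|s_y-s'_y|\,|\tau_y| .$$

Equation 6 gives $\min\{t_y^2,1\}\le\tau_y^2\le|t_y\tau_y|\le4\chi(t_y)$. The vector $p_i^*$ is proportional to $(q_j^*(y)e^{t_y})_y$, so Lemma 11(b) and the Cauchy-Schwarz inequality give

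$$\sum_y|s_y-s'_y|\,|\tau_y|\le(4+12\cdot4)\sum_y\chi(t_y)=52\sum_y\chi(t_y).$$

Substituting in Equation 12 and using Equation 9, we obtain $\sum_{j,y}s_y(q_j^*)\mathcal H_j(y)\le53Kg_0$. Finally, Equations 10 and 11 and Lemma 11(a) give

$$\lambda\log K\le\sum_{j,y}\big(1+s_y(q_j^*)\big)\mathcal H_j(y)+\nu\log K\sum_iv_i\le55Kg_0 .$$

Hence $g_0\ge g$. ■

**Lemma 13** *Let $y\in\mathrm Y_+$, and let $F_i,G_j\ge0$ with $F_0=0$. Then*

$$g\sum_i\gamma_ip_i^*(y)F_i\le\langle\mathrm{kl}(F_i,G_j)\rangle_y+\nu\sum_ip_i^*(y)F_i\log\frac1{p_i^*(y)} .$$

**Proof** Apply Lemma 12 to $v_i=p_i^*(y)F_i$. Then $\hat v_j=q_j^*(y)\bar F_j$, where $\bar F_j=\sum_{i\ge0}b^y_{ij}F_i$. By Equation 2, $\mathcal D(v)$ equals the right side with $G_j=\bar F_j$. Any other choice of $G_j$ adds $c_jq_j^*(y)\,\mathrm{kl}(\bar F_j,G_j)\ge0$. ■

## Appendix C. Scalar Inequalities

The following lemma compares the right side of Lemma 13 with the right side of Equation 5. For $0<\eta\le1$, define

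$$F_\eta(x)=\psi\big(\max\{x,e^{-1/\eta}\}\big)+\eta,\qquad L_\eta=11+4\log(1/\eta),$$

and write $\log_+=\max\{\log,0\}$.

**Lemma 14** *For $a\ge0$ and $b,x,\xi>0$ we have*

*(a) $(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a,b)\le\big(2+\log_+(a/b)\big)(\sqrt a-\sqrt b)^2$,*

*(b) $\big(\sqrt{\psi(x)}-\sqrt{\psi(\xi)}\big)^2\le2J(x,\xi)$, and*

*(c) $\mathrm{kl}\big(F_\eta(x),F_\eta(\xi)\big)\le L_\eta J(x,\xi)$.*

**Proof** (a) By homogeneity take $b=1$ and $a=w^2$. The lower bound follows from $\log w\ge1-1/w$. For the upper bound, let $h(w)$ be the right side minus $\mathrm{kl}(w^2,1)$, so that $h(1)=0$. For $w\le1$ we have $h'(w)=4(w-1-w\log w)\le0$. For $w\ge1$ we have $h(w)=(w-1)(3w-1)-2(2w-1)\log w$, with $h'(1)=0$ and $h''(w)=6-4/w-2/w^2\ge0$. Thus $h\ge0$.

(b) If $1$ lies between $x$ and $\xi$, the left side is at most $\max\{\psi(x),\psi(\xi)\}\le J(x,\xi)$.

On $[1,\infty)$ we have $\psi(x)\ge(x-1)^2/(2x)$. The derivative of $\sqrt\psi$ with respect to $\sqrt x$ is therefore $(x-1)/\sqrt{x\psi(x)}\le\sqrt2$. So for $x,\xi\ge1$ the left side is at most $2(\sqrt x-\sqrt\xi)^2\le2\,\mathrm{kl}(x,\xi)$.

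On $(0,1]$ we have $\psi(x)\ge(1-x)^2/2$. As functions of $\log x$ on this range, $\psi$ is $1$-Lipschitz and $\sqrt\psi$ is $2^{-1/2}$-Lipschitz. So for $x,\xi\le1$ and $t=\log(x/\xi)$, the left side is at most $\min\{|t|,t^2/2\}$. By Equation 6 this is at most $2\psi(x/\xi)$.

(c) Truncating both arguments from below at $e^{-1/\eta}$ does not increase $J$, so we may assume $x,\xi\ge e^{-1/\eta}$. Put $a=\psi(x)+\eta$ and $b=\psi(\xi)+\eta$. Adding $\eta$ reduces the difference of the square roots, so $(\sqrt a-\sqrt b)^2\le2J(x,\xi)$ by (b). If $a/b\le30/\eta^2$, the claim follows from (a).

Otherwise $a>30/\eta$. Since $\psi\le1/\eta$ on $[e^{-1/\eta},1]$, we have $x>1$, and hence $a\le x$. Also $b\ge\eta\xi/4$, because $b\ge\eta$ always and $\psi(\xi)\ge\xi/4$ for $\xi\ge4$. Thus $a/b\le4x/(\eta\xi)$, which forces $x/\xi>7.5>e^2$. It follows that $\mathrm{kl}(x,\xi)\ge\max\{x,\frac x2\log\frac x\xi\}$, and

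$$\mathrm{kl}(a,b)\le a\log\frac ab\le x\Big(\log\frac4\eta+\log\frac x\xi\Big)\le\Big(\log\frac4\eta+2\Big)\mathrm{kl}(x,\xi)\le L_\eta J(x,\xi).$$

■

## Appendix D. Proof of Geometric Convergence

**Proof of Theorem 5(a)** Since $\nu=0$, we have $Z_i^*\le1$ and $\theta_i\ge0$. For $y\in\mathrm Y_+$, Equation 2 gives

$$\sum_ja_{ij}\log\frac1{b^y_{ij}}=\sum_ja_{ij}\log\frac{c_j}{a_{ij}}-\theta_i\le d_i\log\kappa_2 .$$

Every term on the left is non-negative, so $\log(1/b^y_{ij})\le\kappa_1\log\kappa_2$ whenever $a_{ij}>0$. Put $L=2+\kappa_1\log\kappa_2$.

Take $F_i=\psi(x_i)$, so that $F_0=0$, and $G_j=\sum_{i\ge0}b^y_{ij}F_i$. Fix $j$ with $G_j>0$, and let $\mathbf E$ denote expectation over $i\sim b^y_j$. On edges we have $F_i/G_j\le1/b^y_{ij}$. Parts (a) and (b) of Lemma 14 give

$$\mathbf E\,\mathrm{kl}(F_i,G_j)\le L\,\mathbf E\big(\sqrt{F_i}-\sqrt{G_j}\big)^2\le2L\operatorname{Var}\big(\sqrt{F_i}\big)\le2L\,\mathbf E\big(\sqrt{\psi(x_i)}-\sqrt{\psi(\xi_j)}\big)^2\le4L\,\mathbf E J(x_i,\xi_j).$$

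The second step uses $\mathbf EF_i=G_j$ and $\mathbf E\sqrt{F_i}\le\sqrt{G_j}$. If $G_j=0$, the left side is zero and the resulting bound still holds.

By Lemma 13, $g\sum_i\gamma_ip_i^*(y)\psi(x_i)\le4L\langle J(x_i,\xi_j)\rangle_y$. For $y\notin\mathrm Y_+$, apply Lemma 12 to $\mathrm p^{(n)}(y)$. Summing over classes and blocks and using Equations 3 and 5, we obtain

$$g\Phi_n\le g\Psi_n\le4L(\Phi_{n-1}-\Phi_n),$$

which is the claim. ■

**Proof of Theorem 5(b)** We treat each block separately. If $\nu>0$, then $\Phi_n$ decays geometrically by Lemma 2. If $\nu=0$ and the block is labeled, the same holds by the proof of part (a), applied to that block with its own gap. In both cases Lemma 2 and Pinsker's inequality give the conclusion.

Suppose that $\nu=0$ and the block is unlabeled. Put $\underline q^{(n)}(y)=\min_jq_j^{(n)}(y)$ and $\vartheta=\min_y\underline q^{(0)}(y)>0$. Since $Z_i\le1$, all iterates after time $n$ are at least $\underline q^{(n)}$ in every coordinate.

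Fix $n$ and $y$, and write $o=\underline q^{(n)}(y)\ge\vartheta$. For $k\ge n$, the inequalities $e^t-1\ge t$ and $\log(q/o)\ge q-o$ for $o\le q\le1$ give

$$p_i^{(k+1)}(y)-o\ge o\sum_j\frac{a_{ij}}{d_i}\log\frac{q_j^{(k)}(y)}o\ge\vartheta\sum_j\frac{a_{ij}}{d_i}\big(q_j^{(k)}(y)-o\big).$$

Hence $\mathrm q^{(k+1)}(y)-o\ge\vartheta\,\Pi\,(\mathrm q^{(k)}(y)-o)$ entrywise, where $\Pi=C^{-1}A^T\Gamma^{-1}A$. On this block $\Pi$ is stochastic and irreducible, with positive diagonal. So there are $D\ge1$ and $\zeta>0$ such that every entry of $(\vartheta\Pi)^D$ is at least $\zeta$. For any fixed $j$,

$$\underline q^{(n+D)}(y)-\underline q^{(n)}(y)\ge\zeta\big(q_j^{(n)}(y)-\underline q^{(n)}(y)\big).$$

Summing over $y$ shows that $\delta_n=1-\sum_y\underline q^{(n)}(y)$ satisfies $\delta_{n+D}\le(1-\zeta)\delta_n$. Every iterate after time $n$ is at $\ell_1$ distance $\delta_n$ from $\underline q^{(n)}$. The iterates therefore converge geometrically to one common measure, at which the objective of the block takes its minimum value zero. All coordinates stay at least $\vartheta$, and the objective is Lipschitz on that region, so it converges geometrically too. ■

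## Appendix E. Proof of the Uniform Bound

We will apply Lemma 13 to the truncated function $F_\eta$. The following moment bound controls what the truncation discards. In this appendix sums extend over all blocks, and $y$ runs over the set $\mathrm Y_+$ of the block concerned.

**Lemma 15** *Suppose that each $q^{(0)}_j$ is uniform, and let $U_i^{(n)}(y)=\log(1/p_i^{(n)}(y))$. Then*

$$\sum_{i,y}\gamma_ip_i^*(y)\,U_i^{(n)}(y)^2\le4n^2KS .$$

**Proof** Let $\tilde U_j^{(n)}(y)=\log(1/q_j^{(n)}(y))$. We use the Euclidean norm with weights $\gamma_ip_i^*(y)$ for $U$, and with weights $c_jq_j^*(y)$ for $\tilde U$. From $Z_i\le K$ we get

$$U_i^{(n)}(y)\le\log K+\sum_j\frac{a_{ij}}{\gamma_i}\tilde U_j^{(n-1)}(y).$$

Apply Jensen's inequality to $\xi_j=\sum_{i\ge0}b^y_{ij}x_i$, using $x_0=1$ and $x_i\ge p_i^{(n)}(y)$. This gives

$$\tilde U_j^{(n)}(y)\le\log\frac1{q_j^*(y)}+\sum_ib^y_{ij}U_i^{(n)}(y).$$

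Both linear maps on the right have norm at most one. This follows from Jensen's inequality together with $\sum_ia_{ij}p_i^*(y)\le c_jq_j^*(y)$ and $d_i\le\gamma_i$.

Since $\log^2K\le K$ and $t\log^2t\le1$ on $[0,1]$, the two additive terms and $\tilde U^{(0)}$ each have norm at most $\sqrt{KS}$. Induction gives $\|U^{(n)}\|\le2n\sqrt{KS}$. ■

**Lemma 16** *From the uniform initialization, for all $n\ge1$ and $0<\eta\le1$,*

$$g\Phi_n\le(L_\eta+1)(\Phi_{n-1}-\Phi_n)+2\eta n^2KS .$$

**Proof** Apply Lemma 13 with $F_i=F_\eta(x_i)$ for $i\ge1$, $F_0=0$ and $G_j=F_\eta(\xi_j)$. We bound the three kinds of terms on its right side.

For the edge terms, Lemma 14(c) gives $\mathrm{kl}(F_i,G_j)\le L_\eta J(x_i,\xi_j)$. For the label terms, $\mathrm{kl}(0,G_j)=G_j\le J(1,\xi_j)+\eta$.

For the entropy terms, write $p=p_i^*(y)$ and use $w\log(\eta/w)\le\eta$ with $w=pF_i$. Since $F_\eta(1)=\eta$, Lemma 14(c) gives

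$$pF_i\log\frac1p\le pF_i\log\frac{F_i}\eta+\eta=p\big[\mathrm{kl}(F_i,\eta)+F_i-\eta\big]+\eta\le(L_\eta+1)\,p\,J(x_i,1)+\eta .$$

The additive errors total at most $\eta(l+\nu mK)\le\eta KS$.

On the left side of Lemma 13, the amount lost by truncation satisfies

$$\psi(x_i)-F_i\le\max\Big\{0,\ \log\frac1{x_i}-\frac1\eta\Big\}\le\frac\eta4\,U_i^{(n)}(y)^2 .$$

By Lemma 15, its sum with weights $\gamma_ip_i^*(y)$ is at most $\eta n^2KS$. We handle the classes outside $\mathrm Y_+$ by Lemma 12, as before. Equations 3 and 5 now give

$$g\Psi_n\le(L_\eta+1)(\Phi_{n-1}-\Phi_n)+\eta KS+g\eta n^2KS .$$

The claim follows because $\Phi_n\le\Psi_n$ and $g\le1$. ■

**Proof of Theorem 6** Let $R=K/(\lambda\varepsilon)\ge2$. For a constant $C_1\ge2$ to be chosen, put

$$N=\big\lceil C_1g^{-1}\log^2R\big\rceil,\qquad\eta=\frac{g\varepsilon}{4KN^2},\qquad L=L_\eta+1 .$$

For $n\le N$, Lemma 16 gives $(1+g/L)(\Phi_n-\varepsilon S/2)\le\Phi_{n-1}-\varepsilon S/2$. Hence

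$$\Phi_N\le\frac{\varepsilon S}2+e^{-Ng/(2L)}\,S\log K .$$

Since $g^{-1}\le K/\lambda\le R$, we have $L\le C_2(\log R+\log C_1)$ for an absolute constant $C_2$. A sufficiently large absolute $C_1$ therefore gives $Ng/(2L)\ge\log R$ for all $R\ge2$. As $(\log K)/R\le\varepsilon/2$, we conclude that $\Phi_N\le\varepsilon S$.

By Lemma 2, all three errors are at most $\varepsilon S$ for $n>N$. The theorem follows from $g^{-1}\le55K/(\lambda\log K)$. ■

## Appendix F. Proof of the Lower Bound

We use a complete graph to which one labeled vertex is weakly attached. The class of that vertex has a small optimal probability, and MP approaches this value slowly.

**Proof of Theorem 7** Put

$$\Lambda=\tfrac18\log(1/\varepsilon)\ge4\log(K/\lambda)>8,\qquad h=\Big\lfloor\frac{K-1}{2\lambda}\Big\rfloor\ge\max\Big\{K,\frac K{8\lambda}\Big\}.$$

Choose $\omega\in(0,1)$ such that

$$\omega\log\Big(1+\frac{1+(K-1)e^\Lambda}\omega\Big)=\log(K+e^{-\Lambda}). \tag{13}$$

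A solution exists because the left side tends to zero as $\omega\to0$ and exceeds $\log(K+1)$ at $\omega=1$.

The left side of Equation 13 lies between $\omega\Lambda$ and $\omega\log(2Ke^\Lambda/\omega)$. The latter expression increases with $\omega$ on $(0,1]$, and at $\omega=e^{-\Lambda/2}$ it is at most $\frac74\Lambda e^{-\Lambda/2}<\log2$. Therefore

$$e^{-\Lambda/2}\le\omega\le\frac{\log(K+1)}\Lambda . \tag{14}$$

*The graph.* Take $m=h+1$ vertices, and give vertex $y$ the point-mass label $y$ for $y=1,\dots,K$. Let $\omega_K=\omega$, let $\omega_i=1$ for $i\ne K$, and put $M=h+\omega$. Set

$$\nu=0,\qquad\alpha=1,\qquad\mu=\omega^2/M,\qquad\mathbf W=(\omega_i\omega_j/\omega^2)_{i,j}-\mathbf I .$$

The matrix $\mathbf W$ is symmetric and non-negative. We have $a_{ij}=\omega_i\omega_j/M$, $\gamma_i=\omega_i$, $c_j=\ell_j+\omega_j$ and $S=M+K\le K/\lambda$. Since $A$ has rank one, the gap equals

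$$1-\frac1M\sum_j\frac{\omega_j^2}{c_j}=\frac1M\Big(\frac{K-1}2+\frac\omega{1+\omega}\Big)\ge\frac{K-1+\omega}{2(h+\omega)}\ge\frac{K-1}{2h}\ge\lambda .$$

*The recursion.* All the $p_i^{(n)}$ equal one measure $p^{(n)}$, and $p^{(1)}$ is uniform. Equation 1 becomes

$$p^{(n+1)}(y)\propto p^{(n)}(y)\Big(1+\frac1{\omega_yp^{(n)}(y)}\Big)^{\omega_y/M}.$$

The first $K-1$ classes therefore keep equal probabilities. Let $z_n=\log(p^{(n)}(1)/p^{(n)}(K))$. Then $p^{(n)}(K)=\phi(z_n)$, where $\phi(z)=1/(1+(K-1)e^z)$. We have $z_1=0$ and $z_{n+1}=T(z_n)$, with

$$T(z)=z+\frac1M\Big[\log(K+e^{-z})-\omega\log\Big(1+\frac{1+(K-1)e^z}\omega\Big)\Big].$$

Equation 13 says that $T(\Lambda)=\Lambda$. For $z\ge0$, differentiation gives

$$0<1-\frac{e^{-z}+\omega}M\le T'(z)<1 .$$

Hence $z_n$ increases to $\Lambda$, in steps of size at most $\log(K+1)/M\le1$. By Theorem 5, the minimizer has $p^*(K)=\phi(\Lambda)$.

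For $z\ge\Lambda/2$, Equation 14 gives $T'(z)\ge1-2\omega/M\ge e^{-3\omega/M}$, since $\omega/M\le1/8$. Up to and including the first time that $z_n\ge\Lambda/2$, we have $\Lambda-z_n\ge1$. It follows that $\Lambda-z_n\ge e^{-3\omega n/M}$ for all $n\ge1$.

On $[0,\Lambda]$ we have $-\phi'=\phi(1-\phi)\ge e^{-\Lambda}/(2K)$. Thus

$$\phi(z_n)-\phi(\Lambda)\ge\frac{e^{-\Lambda-3\omega n/M}}{2K}. \tag{15}$$

*The error.* Here $\mathrm Y_+=\mathrm Y$, and every term in Equation 4 is non-negative. Keeping only the term with $i=0$, $j=K$ and $y=K$ gives

$$E_n\ge\psi(\xi),\qquad\xi=\frac{1+\omega\phi(z_n)}{1+\omega\phi(\Lambda)}\in[1,2].$$

We have $\psi(\xi)\ge(\xi-1)^2/4$ and $\xi-1\ge\frac\omega2(\phi(z_n)-\phi(\Lambda))$. Equations 14 and 15 then yield

$$\frac{E_n}S\ge\frac\lambda{64K^3}\,e^{-3\Lambda-6\omega n/M}>e^{-4\Lambda-6\omega n/M}.$$

The last step uses $e^{-\Lambda}\le(\lambda/K)^4\le\lambda/(128K^3)$.

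Since $\varepsilon=e^{-8\Lambda}$, we have $E_n>\varepsilon S$ for all $n\le2\Lambda M/(3\omega)$. By Equation 14 and $M\ge K/(8\lambda)$,

$$\frac{2\Lambda M}{3\omega}\ge\frac{\Lambda^2M}{3\log K}\ge\frac{K\log^2(1/\varepsilon)}{1536\,\lambda\log K}.$$

■

On these graphs $\kappa_1=M/\omega$, and the asymptotic convergence factor of the iterates is $T'(\Lambda)\ge1-2/\kappa_1$. Letting $\varepsilon\to0$ with $K$ and $\lambda$ fixed sends $\kappa_1$ to infinity. So no geometric rate depending only on $K$ and $\lambda$ is possible. Since also $\kappa_2\le\kappa_1^2$ here, the dependence on the weight ratios in Theorem 5(a) is sharp up to a logarithm.
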